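# When Does Sampling Noise Select the True Topics? A Threshold for Projected SGD Near Exact Nonnegative Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

A topic model with positive topic proportions has a continuum of exact nonnegative factorizations, and the least-squares loss cannot tell the true topics from the rest. We ask whether the noise of stochastic gradient descent (SGD) can. We study unregularized projected SGD with a small fixed step-size $\alpha$, started near an exact factorization and given a freshly sampled document at each iteration.

Suppose that the topic proportions of a large corpus are Dirichlet$(\beta)$, that every topic has an anchor word, and that no word probability exceeds a constant $\kappa_0(\beta)$. If $\max\beta-\min\beta<1$, then SGD with the coefficients projected onto the simplex travels, with high probability, from every exact factorization to the true topics in $O(\alpha^{-2})$ iterations. Its error is then of exact order $\sqrt{\alpha\log(1/\alpha)}$ over any polynomial horizon. If $\max\beta-\min\beta>1$, it does not stay at the true topics. With the usual orthant projection, SGD leaves the true topics whenever all topic proportions are positive and two topics share no word.

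# Chapter 1. Introduction

## 1.1 Our Problem

Let $V=W^*H^*$, where the columns of $W^*$ are topics and the columns of $H^*$ are topic proportions. If $H^*$ is positive, then $(W^*A,A^{-1}H^*)$ is another exact nonnegative matrix factorization (NMF) of $V$ for every stochastic matrix $A$ near the identity. Gradient descent stops at each of these points. SGD on freshly sampled documents keeps moving, so we ask: **does it move toward the true topics or away from them?**

## 1.2 Motivation

The question joins two parts of the thesis [1]. Its Section 5.3 runs "generated-sample" SGD on the Latent Dirichlet Allocation (LDA) model and measures the distance to $W^*$, although nothing in the loss favours $W^*$ among exact factorizations. Its Section 3.2.3 proposes projecting the columns of $H$ onto the simplex instead of the orthant, and then sets the idea aside.

We show that this choice of projection can decide the answer. The thesis expected the simplex to help when the corpus contains single-topic documents. For topics spread over many words, we find that its benefit comes from the zeros of $W^*$ instead.

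## 1.3 Related Work

Standard ways to identify an NMF are to assume conditions that make it unique [2], to search for anchor words [3], or to optimize a volume criterion [4, 5, 6]. In our setting the factorization is not unique, and the algorithm has no search step or regularizer. Our aim is to explain what SGD selects, and we make no claim about speed relative to those methods.

Blanc et al. [7] found that noise moves SGD along a manifold of minimizers. Li, Wang and Arora [8], building on Katzenberger [9], derived the limiting motion, and we use their limit-map method. For matrix factorization, Ziyin et al. [10] obtained a noise-balance condition, and Xu et al. [11] solved a related minimal-fluctuation model. These works have no inequality constraints. Unconstrained factorization dynamics commute with rotations of the latent space, so they cannot single out individual topics. For projected SGD, general theory relates the iterates to the set of stationary points [12], which here contains every exact factorization.

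In our recovery results the true topics lie at a corner of the solution set, so the projections must be analyzed together with the noise. To our knowledge, the recovery theorem, its threshold and its error order are new.

## 1.4 Organization of this Paper

Chapter 2 gives background, and Chapter 3 defines the algorithms. Chapter 4 computes the drift (4.1) and controls the projections (4.2). It then proves a local recovery criterion (4.3), the LDA threshold (4.4) and the result for the orthant (4.5). Chapter 5 lists what remains open.

# Chapter 2. Background

## 2.1 Topic Model Preliminaries

Let $r\ge2$. The matrices $W^*\in\mathbb R^{m\times r}$ and $H^*\in\mathbb R^{r\times n}$ have rank $r$ and are *stochastic*, meaning nonnegative with unit column sums. We discard unused words, so $W^*$ has no zero row. An *anchor word* for topic $a$ is a row of $W^*$ whose only nonzero entry is in column $a$. We write $v_j,h_j,w_a$ for columns of $V,H,W$. Norms are Euclidean or Frobenius.

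A *sample* consists of a uniform index $j$ and the frequency vector $\hat v$ of $N$ independent words drawn from $v_j$. Given $j$, the noise $\xi=\hat v-v_j$ has mean zero and covariance
$$\Sigma_j=(\operatorname{diag}v_j-v_jv_j^T)/N.$$
If the entries of $V$ are at most $\kappa$, then
$$N\Sigma_j\preceq\kappa I,\qquad 1-\kappa\le N\operatorname{tr}\Sigma_j\le1. \tag{2.1}$$

In LDA the columns of $H^*$ are independent Dirichlet$(\beta)$ vectors. With $\beta_0=\sum_a\beta_a$, their second moment is
$$M_\beta=\frac{\operatorname{diag}\beta+\beta\beta^T}{\beta_0(\beta_0+1)}. \tag{2.2}$$
The experiments in [1] replace these vectors by sampled counts, which can create zeros. We use the Dirichlet vectors themselves.

## 2.2 The Limit Map of Gradient Flow

We use the following result ([13]; [8, Sections 3 and 4]). Let $L$ be smooth, and let $\Gamma$ be a smooth manifold of minimizers on whose normal spaces $\nabla^2L$ is positive definite. For $\theta$ near $\Gamma$, gradient flow from $\theta$ converges to a point $\Phi(\theta)\in\Gamma$. The map $\Phi$ is $C^2$ and satisfies
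$$\Phi'(\theta)\nabla L(\theta)=0,\qquad \Phi(y)=y,\quad \Phi'(y)=P_y\quad(y\in\Gamma), \tag{2.3}$$
where $P_y$ is the orthogonal projection onto the tangent space.

# Chapter 3. Problem Formulation

## 3.1 Two Projection Schemes

Each iteration draws an independent sample $(j,\hat v)$ and simultaneously sets
$$W\leftarrow\max\{W+\alpha(\hat v-Wh_j)h_j^T,\,0\},\qquad h_j\leftarrow\Pi\big(h_j+\alpha W^T(\hat v-Wh_j)\big).$$

- In **Algorithm O**, $\Pi$ projects onto the nonnegative orthant. This is the generated-sample algorithm of [1].
- In **Algorithm S**, $\Pi$ projects onto the probability simplex.

We measure error by rescaling the columns of $W$ to sum to one and taking the distance to the nearest column permutation of $W^*$. We call this $\operatorname{err}(W)$.

To treat both algorithms together, write $\theta=(W,H)$ and $\theta^*=(W^*,H^*)$. For O, let $\mathbb A$ be the space of all pairs and let $J=I$. For S, let $\mathbb A=\{\theta:\mathbf 1^TH=\mathbf 1^T\}$ and $J=I-\mathbf 1\mathbf 1^T/r$. Let $K$ be the nonnegative part of $\mathbb A$. Then
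$$\theta_{k+1}=\Pi_K(\theta_k-\alpha g_k)=\theta_k-\alpha g_k+p_k,$$
where
$$g=-\big((\hat v-Wh_j)h_j^T,\ JW^T(\hat v-Wh_j)e_j^T\big).$$
The mean of $g$ is the gradient on $\mathbb A$ of $L=\|WH-V\|^2/(2n)$.

We call $p_k$ the *push*. It satisfies $\|p_k\|\le\alpha\|g_k\|$ and
$$\langle\theta_{k+1}-u,p_k\rangle\le0\qquad(u\in K). \tag{3.1}$$
It is the component along $\mathbb A$ of a nonnegative array supported on the zeros of $\theta_{k+1}$. Hence, if a direction $\tau$ along $\mathbb A$ is at least $c$ at each of those zeros,
$$\langle\tau,p_k\rangle\ge c\|p_k\|. \tag{3.2}$$

## 3.2 The Set of Exact Factorizations

Let $\mathcal X=\{X\in\mathbb R^{r\times r}:JX=X\}$. Since the factors have full rank,
$$\Gamma=\{\theta\in\mathbb A:WH=V\}=\{(W^*A,A^{-1}H^*):A\text{ invertible},\ A-I\in\mathcal X\}.$$
The tangent vectors at $y=(W,H)\in\Gamma$ are
$$\tau_Xy=(WX,-XH),\qquad X\in\mathcal X.$$
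They form exactly the kernel of $\mathcal D(\delta W,\delta H)=\delta W\,H+W\,\delta H$. Since $\nabla^2L(y)=\mathcal D^*\mathcal D/n$, Section 2.2 applies. On $\Gamma$ we have $g=-\mathcal D^*(\xi e_j^T)$, so every sampled gradient is normal to $\Gamma$.

The set of exact factorizations is $\mathcal E=\Gamma\cap K$. For S both factors of such a point are stochastic, so $\mathcal E$ is compact.

A tangent vector at $y\in\mathcal E$ is *feasible* if it is nonnegative at every zero of $y$, and *inward* if it is positive there. We apply the same words to its matrix $X$. The point $y$ is *regular* if it has an inward vector, in which case every feasible vector is a limit of inward ones. If $H^*>0$, then $\theta^*$ is regular, because $X=\mathbf 1\mathbf 1^T/r-I$ is inward.

## 3.3 Conventions

Fix any $q\ge3$, consider only iterations $k\le\alpha^{-q}$, and put
$$\varepsilon=\sqrt{\alpha\log(1/\alpha)},\qquad D_k=\operatorname{dist}(\theta_k,\mathcal E).$$
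*With high probability* means with probability at least $1-\alpha^q$ for all sufficiently small $\alpha$. Positive constants $c,C,\delta,T$ may depend on $W^*,H^*,N,q$, but not on $\alpha$.

For S, $H$ is a Lipschitz function of $W$ on $\mathcal E$. Thus, if $\Theta^*$ is the set of relabellings of $\theta^*$, iterates near $\mathcal E$ satisfy
$$c\operatorname{dist}(\theta_k,\Theta^*)-CD_k\le\operatorname{err}(W_k)\le C\operatorname{dist}(\theta_k,\Theta^*). \tag{3.3}$$

# Chapter 4. Analytic Results

## 4.1 The Drift Created by Sampling

For $y\in\Gamma$, define the drift $f(y)=\frac12\mathbb E\,\Phi''(y)[g,g]$, and put $M=HH^T/n$. Part (a) below is the balance identity of [10] in our setting. Part (b) also controls the nonsymmetric directions, which we need at a corner.

**Lemma 1.** *The drift is a smooth tangent field, and $\langle f(y),\tau_Xy\rangle=\langle F(y),X\rangle$ for a matrix $F(y)$ with the following properties.*

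*(a) For symmetric $X\in\mathcal X$,*
$$2\langle F,X\rangle=\mathbb E\big[\|\xi\|^2h_j^TXh_j-\xi^TWXW^T\xi\big].$$

*(b) For Algorithm S, if $y\in\mathcal E$ and the entries of $W$ are at most $\kappa$, then*
$$\|2NF-M\|\le4r\kappa.$$

*Proof.* Let $Q=\nabla^2L(y)$. Let $z$ be a centred Gaussian vector in the normal space whose covariance $\mathcal C$ solves $Q\mathcal C+\mathcal CQ=\mathbb E\,gg^T$. Then $f=\mathbb E\,\Phi''[z,Qz]$.

Both $\Phi'(\theta)\nabla L(\theta)$ and $\langle\tau_X\theta,\nabla L(\theta)\rangle$ vanish identically. Their second-order terms in the direction $z$ give
$$\Phi''[z,Qz]=-\tfrac12P_y\nabla^3L[z,z],\qquad \langle\tau_Xz,Qz\rangle=-\tfrac12\langle\tau_Xy,\nabla^3L[z,z]\rangle.$$
So $f$ is smooth and tangent, and
$$\langle f,\tau_Xy\rangle=\mathbb E\langle\tau_Xz,Qz\rangle. \tag{4.1}$$
For symmetric $X$, the operator $\tau_X$ is self-adjoint. The right side is then $\frac12\mathbb E\langle\tau_Xg,g\rangle$, which proves (a).

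For (b), we have $\mathcal D^*Z=(ZH^T,JW^TZ)$. Write $z=\mathcal D^*Z$, $Qz=\mathcal D^*R$ and $\Xi=\xi e_j^T$. By (4.1) we may take $F=F_1-F_2$, where
$$F_1=\mathbb E[HZ^TRH^T],\qquad F_2=\mathbb E[JW^TRZ^TWJ].$$
Choose orthonormal eigenvectors $u_s$ of $WJW^T$ and $\phi_t$ of $H^TH$, with eigenvalues $\lambda_s$ and $\mu_t$. Order them so that $\lambda_s=0$ for $s\ge r$. In the basis $u_s\phi_t^T$, the operator $\mathcal D\mathcal D^*$ has eigenvalues $\lambda_s+\mu_t$. Discard the components with eigenvalue zero, which $\mathcal D^*$ annihilates. The equation for $\mathcal C$ then gives
$$\mathbb E[Z_{st}R_{s't'}]=\frac{\lambda_{s'}+\mu_{t'}}{\lambda_s+\mu_t+\lambda_{s'}+\mu_{t'}}\ \mathbb E[\Xi_{st}\Xi_{s't'}]. \tag{4.2}$$

In the corresponding eigenbasis of $M$, with $\odot$ the entrywise product, this says
$$F_1=\sum_s\Omega^s\odot C^s,\qquad \Omega^s_{tt'}=\frac{\lambda_s+\mu_{t'}}{2\lambda_s+\mu_t+\mu_{t'}},\qquad C^s=\mathbb E[(u_s^T\xi)^2h_jh_j^T].$$
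For $s\ge r$, all the $\Omega^s$ equal one matrix $\Omega$. Its entries lie in $[0,1]$, and $\Omega\odot M=M/2$. For $s<r$, the entries of $\Omega^s-\Omega$ have absolute value at most $1/2$. By (2.1),
$$0\preceq NC^s\preceq\kappa M,\qquad 0\preceq M-N\sum_sC^s\preceq\kappa M.$$
Therefore $\|NF_1-M/2\|\le\frac{r+1}2\kappa\|M\|$.

Likewise, (4.2) writes $F_2$ in an eigenbasis of $JW^TWJ$ as a sum over $t$ of entrywise products. Each has weights in $[0,1]$ and the positive semidefinite factor $\mathbb E[\phi_t(j)^2JW^T\xi\xi^TWJ]$. Bounding norms by traces gives
$$\|F_2\|\le\mathbb E\|JW^T\xi\|^2\le\kappa\|W\|^2/N\le r\kappa^2/N. \tag{4.3}$$
Since $\|M\|\le1$, part (b) follows. ∎

The derivative of $\|H\|^2$ along $\tau_Xy$ is $-2n\langle M,X\rangle$. So for small $\kappa$, the drift of Algorithm S is close to steepest descent for $\|H\|^2$. It makes the proportions more even, which spreads the topics apart.

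## 4.2 The Effect of the Projections

Fix a compact set $\mathcal R$ of regular points. Let $U$ be a sufficiently small closed neighbourhood of it, and let $\sigma$ be the first iteration outside $U$. By compactness, there is $c>0$ with the following property.

> **(I)** Each $\theta\in U$ has a unit vector $\tau$, tangent at $\Phi(\theta)$, that is at least $c$ in every coordinate where $\theta$ is at most $c$.

**Lemma 2.** *Let $\theta_0\in K\cap U$. There is $k_0=O(\alpha^{-1}\log(1/\alpha))$ such that, with high probability, the following hold for $k\le\sigma$.*

- *For $k\le k_0$, we have $D_k\le D_0+C\varepsilon$ and $\|\theta_k-\theta_0\|\le C\sqrt{D_0}+o(1)$.*
- *For $k\ge k_0$, we have $D_k\le C\varepsilon$.*

*Moreover, $\mathbb E[D_k^2;\,k\le\sigma]\le C\alpha$ for $k\ge k_0$.*

*Proof.* We begin with an error bound of Robinson's type [14]. Let $\theta\in K\cap U$ and $R=WH-V$. Then $\|\theta-\Phi(\theta)\|\le C\|R\|$, so the entries of $\Phi(\theta)$ are at least $-C\|R\|$. Moving along $\Gamma$ in the direction given by (I), for a time $C'\|R\|$, makes them all nonnegative. Hence $\operatorname{dist}(\theta,\mathcal E)\le C\|R\|$.

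For $y\in\mathcal E$ and $\theta-y=(\delta W,\delta H)$, direct expansion gives
$$n\langle\nabla L(\theta),\theta-y\rangle=\langle R,R+\delta W\delta H\rangle.$$
Since projection is nonexpansive,
$$\|\theta_{k+1}-y\|^2\le\|\theta_k-y\|^2-2\alpha\langle g_k,\theta_k-y\rangle+C\alpha^2. \tag{4.4}$$
Taking $y$ nearest to $\theta_k$, we obtain
$$D_{k+1}^2\le(1-2c\alpha)D_k^2+\nu_k+C\alpha^2,$$
where $\nu_k$ is a martingale difference with $|\nu_k|\le C\alpha D_k$.

For $0<\lambda\le c'/\alpha$, Hoeffding's lemma bounds the conditional mean of $e^{\lambda D_{k+1}^2}$ by $\exp(\lambda(1-c\alpha)D_k^2+C\lambda\alpha^2)$. Iterating,
$$\mathbb E[e^{\lambda D_k^2};\,k\le\sigma]\le\exp\big(\lambda(1-c\alpha)^kD_0^2+C\lambda\alpha\big).$$
Take $\lambda=c'/\alpha$. This gives the moment bound. With Markov's inequality and a union bound, it also gives $D_k^2\le(1-c\alpha)^kD_0^2+C\varepsilon^2$.

Finally, sum (4.4) up to $k\le k_0$, with $y$ nearest to $\theta_0$. The mean terms total at most $C\alpha\sum_iD_i\le CD_0+o(1)$. The remaining terms are $o(1)$ by Azuma's inequality. ∎

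A single push can have size $\alpha$, whereas the drift per iteration has size $\alpha^2$. The next lemma shows that the pushes nevertheless average to $O(\alpha^2)$. Its variation estimate adapts an idea from the theory of reflected processes [15].

Put $y_k=\Phi(\theta_k)$ and $\ell=\lceil\varepsilon/\alpha^2\rceil$.

**Lemma 3.** *With high probability, whenever $k_0\le k\le l\le\min(k+\ell,\sigma)$,*
$$\sum_{i=k}^{l-1}\|p_i\|+\|\theta_l-\theta_k\|\le C\varepsilon, \tag{4.5}$$
$$y_l-y_k=\alpha^2(l-k)f(y_k)+P_{y_k}\sum_{i=k}^{l-1}p_i+o(\varepsilon). \tag{4.6}$$

*Proof.* Taylor's formula, (2.3) and Lemma 2 give
$$y_{i+1}-y_i=\alpha^2f(y_i)+P_{y_i}p_i+\nu_i+O(\varepsilon\|p_i\|)+o(\alpha^2).$$
Here $\nu_i$ is a martingale difference. It has size $O(\alpha\varepsilon)$ when $D_i\le C\varepsilon$, because $\Phi'g$ vanishes on $\Gamma$ for every sample. Stop it when that bound on $D_i$ fails. Azuma's inequality then bounds all its sums over at most $\ell$ consecutive steps by $C\alpha\varepsilon\sqrt{\ell\log(1/\alpha)}=o(\varepsilon)$.

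Write $\Lambda_l=\sum_{i=k}^{l-1}\|p_i\|$ and $S_l=P_{y_k}\sum_{i=k}^{l-1}p_i$. Summing gives $\|\theta_l-\theta_k\|\le C(\varepsilon+\Lambda_l)$, and then
$$y_l-y_k=\alpha^2(l-k)f(y_k)+S_l+O((\varepsilon+\Lambda_l)^2)+o(\varepsilon). \tag{4.7}$$

Suppose that $\Lambda_l$ is below a small constant $c_1$. The vector given by (I) at $\theta_k$ then applies to every push in the sum. By (3.2), $\|S_l\|\ge c\Lambda_l$.

On the other hand, (3.1) with $u=\theta_k$, together with (4.7), gives
$$\tfrac12\big(\|S_{i+1}\|^2-\|S_i\|^2\big)\le\langle S_{i+1},p_i\rangle\le C(\varepsilon+\Lambda_l^2)\|p_i\|.$$
Summing over $i$ yields $\Lambda_l\le C(\varepsilon+\Lambda_l^2)$. For small $c_1$ this means $\Lambda_l\le2C\varepsilon$. As $\Lambda_l$ starts at zero and grows by $O(\alpha)$ per step, it never reaches $c_1$. Both claims follow. ∎

Call a run *good* if it satisfies the high-probability conclusions of Lemmas 2 and 3. A *slow trajectory* is a Lipschitz curve $y(t)$ in $\mathcal E$ such that, for almost every $t$,
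$$\langle\dot y,\tau\rangle\ge\langle f(y),\tau\rangle\quad\text{for every feasible }\tau\text{ at }y(t). \tag{4.8}$$
Both $\dot y$ and $-\dot y$ are feasible at interior times of differentiability, so
$$\|\dot y\|^2=\langle f(y),\dot y\rangle. \tag{4.9}$$

**Lemma 4.** *Take any sequence of good runs with $\alpha\to0$ and $\sigma>k_0$. On $[0,T]$, the paths $t\mapsto\theta_{\min(k_0+\lfloor t/\alpha^2\rfloor,\sigma)}$ have a uniformly convergent subsequence. The limit is a slow trajectory until it meets the boundary of $U$.*

*Proof.* By (4.5), Lemma 2 and the Arzelà–Ascoli theorem, a subsequence converges to a Lipschitz curve in $\mathcal E$. Let $\tau$ be inward at $y(t)$. For iterations corresponding to times near $t$, (3.2) gives $\langle P_{y_k}\tau,p_i\rangle\ge0$. Pair (4.6) with $\tau$, sum over blocks, pass to the limit and differentiate. This proves (4.8) for inward vectors. The point $y(t)$ is regular by (I), so (4.8) extends to all feasible vectors. ∎

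## 4.3 Simplex Projection: A Local Criterion

**Theorem 1.** *Consider Algorithm S.*

*(a) Suppose that $H^*>0$ and that $\langle F(\theta^*),X\rangle<0$ for every nonzero feasible $X$. There are $\delta,T,c,C$ such that, from any $\theta_0\in K$ within $\delta$ of $\theta^*$, with high probability*
$$\operatorname{err}(W_k)\le C\varepsilon\quad\text{for all }T\alpha^{-2}\le k\le\alpha^{-q}.$$
*Uniformly over such $\theta_0$ and $k$, we also have $\mathbb P(\operatorname{err}(W_k)\ge c\varepsilon)\to1$ as $\alpha\to0$.*

*(b) Suppose that $\theta^*$ is regular and that $\langle F(\theta^*),X\rangle>0$ for some feasible $X$. There are $\delta,T$ such that, from $\theta_0=\theta^*$, with high probability $\operatorname{err}(W_k)\ge\delta$ for some $k\le T\alpha^{-2}$.*

*Proof.* We take $\mathcal R=\{\theta^*\}$.

**Upper bound in (a).** As $y\to\theta^*$ in $\mathcal E$, every limit of $(y-\theta^*)/\|y-\theta^*\|$ is feasible. Hence $\langle f(y),y-\theta^*\rangle\le-c\|y-\theta^*\|$ for nearby $y\in\mathcal E$.

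Put $d_k=\|y_k-\theta^*\|$. On a good run, $y_k$ is within $C\varepsilon$ of $\mathcal E$ for $k\ge k_0$, so
$$\langle f(y_k),y_k-\theta^*\rangle\le-cd_k+C\varepsilon.$$
For $k\le i<k+\ell$, smoothness of $\Gamma$ and (4.5) give
$$P_{y_k}(y_k-\theta^*)=\theta_{i+1}-\theta^*+O(\varepsilon+d_k^2).$$
By (3.1), the inner product of this vector with $p_i$ is at most $C(\varepsilon+d_k^2)\|p_i\|$. Substituting in (4.6), we find that for $d_k$ below a fixed constant,
$$d_{k+\ell}^2\le d_k^2-c\varepsilon d_k+C\varepsilon^2.$$

Thus each block reduces $d_k$ by at least $c'\varepsilon$ while $d_k\ge C'\varepsilon$, and no block changes it by more than $C\varepsilon$. For small $\delta$, Lemma 2 places $y_{k_0}$ in the required neighbourhood. The run therefore stays in $U$, and after $O(1/\varepsilon)$ blocks it remains within $C\varepsilon$ of $\theta^*$.

**Lower bound in (a).** The feasible cone $\mathcal T$ at $\theta^*$ has interior in the tangent space. By hypothesis it contains no line, so its dual $\mathcal T^*$ also has interior. These interiors meet. Otherwise some $v\ne0$ would be nonnegative on $\mathcal T$ and nonpositive on $\mathcal T^*$, giving $\langle v,v\rangle\le0$.

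Choose $\tau$ in both interiors, and write $x_k=\theta_k-\theta^*$. Then $\tau$ is inward, and near $\theta^*$,
$$\|x_k\|\le C\langle\tau,x_k\rangle+C'D_k. \tag{4.10}$$

Fix the iteration $k_2$ of interest and let $k_1=k_2-\lceil\alpha^{-5/4}\rceil$. After increasing $T$, the upper bound holds throughout $[k_1,k_2]$. Let $\zeta_i$ be the gradient of sample $i$ evaluated at $\theta^*$, and let $G=I-\alpha\nabla^2L(\theta^*)$.

The vector $g_i-\zeta_i-\nabla^2L(\theta^*)x_i$ is a martingale difference of size $O(\varepsilon)$ plus a term of size $O(\varepsilon^2)$. Since $G$ has operator norm at most one, Azuma's inequality gives, throughout the window,
$$x_k=G^{k-k_1}x_{k_1}+\sum_{i=k_1}^{k-1}G^{k-1-i}p_i+u_k+o(\sqrt\alpha),\qquad u_k=-\alpha\sum_{i=k_1}^{k-1}G^{k-1-i}\zeta_i. \tag{4.11}$$
We have $G\tau=\tau$ and $\langle\tau,\zeta_i\rangle=0$. Pairing (4.11) at $k_2$ with $\tau$, and using (3.2) and (4.10), we obtain
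$$\|x_{k_1}\|+\sum_{i=k_1}^{k_2-1}\|p_i\|\le C(\|x_{k_2}\|+D_{k_1})+o(\sqrt\alpha).$$

Because $\mathcal T$ contains no line, $W^*$ has a zero entry. Write $[x]$ for that coordinate of $x$. Since $[x_k]\ge0$, (4.11) implies
$$\max_{k_1\le k\le k_2}(-[u_k])\le C(\|x_{k_2}\|+D_{k_1})+o(\sqrt\alpha). \tag{4.12}$$

It remains to bound the left side from below. The window contains $\lfloor\alpha^{-1/5}/2\rfloor$ disjoint pieces of length $\lceil\alpha^{-21/20}\rceil$. On the normal space, $G$ contracts by $1-c\alpha$. So at the end of a piece, $u_k$ equals the contribution of that piece up to $o(\alpha)$. These contributions are independent.

As $V>0$ and $H^*>0$, the variable $[\zeta_i]$ has positive variance. The variance of $[G^s\zeta_i]$ is therefore bounded below for $s\le c/\alpha$. The chosen coordinate of each contribution is thus a sum of independent centred terms of size $O(\alpha)$, with total variance at least $c\alpha$.

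By the Berry–Esseen theorem, it falls at least $\frac12\sqrt{\log(1/\alpha)}$ standard deviations below zero with probability at least
$$\frac{c\,\alpha^{1/8}}{\sqrt{\log(1/\alpha)}}-C\sqrt\alpha\ge\alpha^{1/6}.$$
Since $1/5>1/6$, this happens for some piece with probability tending to one. The left side of (4.12) is then at least $c\varepsilon$. By Lemma 2, both $D_{k_1}$ and $D_{k_2}$ are $o(\varepsilon)$ in probability. Now (3.3) proves the lower bound.

**Part (b).** Choose an inward $\tau$ with $\langle f(\theta^*),\tau\rangle>0$. In a small fixed ball around $\theta^*$, (3.2) and (4.6) give $\langle\tau,y_{k+\ell}-y_k\rangle\ge c\varepsilon$. So, for a suitable $T$, a good run cannot spend $T\alpha^{-2}$ consecutive iterations in that ball. At its exit, (3.3) gives $\operatorname{err}(W_k)\ge\delta$. ∎

**Corollary 1.** *Let the entries of $W^*$ be at most $\kappa$, and put $M^*=H^*H^{*T}/n$.*

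*(i) Suppose that $H^*>0$ and every topic has an anchor word. Let $\gamma=\min_{a\ne b}(M^*_{aa}-M^*_{ab})$. Then Theorem 1(a) applies if $\gamma>6r\kappa$, and Theorem 1(b) applies if $\gamma<-6r\kappa$.*

*(ii) If $W^*>0$ and $(1-\kappa)\|JH^*\|^2/n>r\kappa^2$, then Theorem 1(b) applies.*

*Proof.* In (i), the anchor rows show that $X\in\mathcal X$ is feasible exactly when its off-diagonal entries are nonnegative. This cone is generated by the matrices $(e_b-e_a)e_a^T$, each of norm $\sqrt2$. Apply Lemma 1(b) to them.

In (ii), $X=J$ is inward. Lemma 1(a), (2.1) and (4.3) give
$$2N\langle F,J\rangle\ge(1-\kappa)\|JH^*\|^2/n-r\kappa^2>0.\qquad∎$$

### Discussion of Theorem 1

The thesis [1] uses Pflug's theory [16] to predict fluctuations of size $\sqrt\alpha$. Lemma 2 bounds the residual $WH-V$ on that scale. The error in the topics is larger by a factor $\sqrt{\log(1/\alpha)}$, because rare contacts with the boundary are enough to offset a drift of order $\alpha^2$.

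Corollary 1(ii) allows $H^*$ to contain the identity matrix. Single-topic documents therefore do not suffice for Algorithm S to retain the true topics.

## 4.4 Simplex Projection: Extending to Every Exact Factorization

For LDA we can remove the assumption that the run starts near $\theta^*$ in particular. It may start near any exact factorization, including those where both factors have zeros.

**Theorem 2.** *Fix $\beta\in(0,\infty)^r$ with $\max\beta-\min\beta\ne1$, and let $H^*$ have $n$ independent Dirichlet$(\beta)$ columns. There is $\kappa_0(\beta)>0$ such that, with probability tending to one as $n\to\infty$, the matrix $H^*$ has the following property.*

*Let $N\ge1$, and let $W^*$ have an anchor word for every topic and entries at most $\kappa_0$. There are $\delta,T,c,C$ such that Algorithm S, started at any $\theta_0\in K$ within $\delta$ of $\mathcal E$, behaves as follows.*

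*(a) If $\max\beta-\min\beta<1$, then with high probability $\operatorname{err}(W_k)\le C\varepsilon$ for all $T\alpha^{-2}\le k\le\alpha^{-q}$. For each such $k$, $\operatorname{err}(W_k)\ge c\varepsilon$ with probability tending to one as $\alpha\to0$.*

*(b) If $\max\beta-\min\beta>1$, then with high probability every stretch of $T\alpha^{-2}$ iterations before $\alpha^{-q}$ contains an iterate with $\operatorname{err}(W_k)\ge\delta$.*

*Proof.* In Steps 1 to 3, constants depend only on $\beta$.

**Step 1: the event.** For $a\ne b$, define
$$\omega=\max_a\big(1-\max_jH^*_{aj}\big),\qquad \eta_b=\min_jH^*_{bj},\qquad \eta_{ba}=\min\{H^*_{bj}:H^*_{aj}\ge\tfrac12\}.$$
The Dirichlet law has full support, so $\omega\to0$ in probability.

For a Dirichlet vector $h$, the coordinate $h(b)$ is Beta$(\beta_b,\beta_0-\beta_b)$ and is independent of $h(a)/(1-h(b))$. Hence both $\mathbb P(h(b)\le t)$ and $\mathbb P(h(b)\le t,\ h(a)\ge\frac12)$ have exact order $t^{\beta_b}$ as $t\to0$. It follows that $\eta_b$ and $\eta_{ba}$ both have exact order $n^{-1/\beta_b}$ in probability.

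Thus $\omega$, $\omega\max_{a\ne b}\eta_{ba}/\eta_b$ and $\|M^*-M_\beta\|$ all tend to zero in probability. We work on the event that they are below a sufficiently small constant and that $H^*$ is positive with rank $r$.

**Step 2: every exact factorization is regular.** Let $y=(W^*A,BH^*)\in\mathcal E$, where $B=A^{-1}$. The anchor rows force $A\ge0$. So $A$ is stochastic, and the entries of $W$ are at most $\kappa_0$.

Each column of $H^*=AH$ is a convex combination of columns of $A$. Every row of $A$ therefore has an entry at least $1-\omega$, and these entries lie in distinct columns. After relabelling topics, $A-I$ and $B-I$ are $O(\omega)$.

At the column $j$ attaining $\eta_{ba}$, we have $H_{aj}\ge1/4$ and $H^*_{bj}\ge A_{ba}H_{aj}$. Hence $A_{ba}\le4\eta_{ba}$.

Now consider
$$\tau_{B-I}\,y=(W^*-W,\ Y),\qquad Y=H-BH.$$
Its first component is nonnegative at the zeros of $W$. The entries of $Y$ are $O(\omega)$, and $AY=H^*-H$. So wherever $H_{bj}=0$,
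$$A_{bb}Y_{bj}=H^*_{bj}-\sum_{a\ne b}A_{ba}Y_{aj}\ge\eta_b-C\omega\max_{a\ne b}\eta_{ba}>0.$$
Thus $B-I$ is feasible. Adding a small multiple of $\mathbf 1\mathbf 1^T/r-I$ makes it inward, because $W$ has no zero row.

We may therefore take $\mathcal R=\mathcal E$. By Lemma 2, good runs starting close enough to $\mathcal E$ never leave $U$.

**Step 3: slow trajectories below the threshold.** By (2.2),
$$\gamma_\beta:=\min_{a\ne b}\big((M_\beta)_{aa}-(M_\beta)_{ab}\big)=\min_{a\ne b}\frac{\beta_a(1+\beta_a-\beta_b)}{\beta_0(\beta_0+1)}.$$
This is positive in case (a) and negative in case (b). For small $\kappa_0$, Corollary 1(i) shows that the corresponding part of Theorem 1 applies.

Assume case (a). Since $A$ is stochastic,
$$\langle M_\beta,I-A\rangle\ge\gamma_\beta\sum_{a\ne b}A_{ba}\ge\frac{\gamma_\beta}{\sqrt2}\|I-A\|.$$
We have $B-I=B(I-A)$, with $B$ close to $I$ and $M=BM^*B^T$ close to $M_\beta$. For small $\kappa_0$, Lemma 1(b) therefore gives
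$$\langle2NF(y),B-I\rangle\ge\tfrac12\gamma_\beta\|B-I\|. \tag{4.13}$$
Also $\|\tau_Xy\|^2=\|WX\|^2+n\operatorname{tr}(XMX^T)$, and $M_\beta$ is positive definite. So
$$c_1\sqrt n\,\|X\|\le\|\tau_Xy\|\le2\sqrt n\,\|X\|. \tag{4.14}$$

Let a slow trajectory have velocity $\dot y=\tau_Xy$ at a point with $A\ne I$. Testing (4.8) with $B-I$, and using (4.13) and (4.14), gives
$$\|\dot y\|\ge\frac{\gamma_\beta}{8N\sqrt n},\qquad\text{and hence}\qquad\|X\|\ge\frac{\gamma_\beta}{16Nn}.$$
By (4.9) and (4.14),
$$\langle2NF,X\rangle=2N\|\dot y\|^2\ge c_2\|X\|,\qquad c_2=c_1\gamma_\beta/4.$$
Require $4r\kappa_0\le c_2/2$. Lemma 1(b) then gives
$$\frac{d}{dt}\|H\|^2=-2n\langle M,X\rangle\le-c_2n\|X\|\le-\frac{c_2\gamma_\beta}{16N}.$$
Since $0\le\|H\|^2\le n$, every slow trajectory meets $\Theta^*$ by time $T_0=16Nn/(c_2\gamma_\beta)$.

**Step 4: returning to the iterates.** In case (a), for small $\alpha$, every good run enters the neighbourhood of $\Theta^*$ required by Theorem 1(a) within $(T_0+1)\alpha^{-2}$ iterations. Otherwise Lemma 4 would produce a slow trajectory that avoids $\Theta^*$ up to time $T_0$. The strong Markov property and Theorem 1(a), applied with $q+1$ in place of $q$, finish this case.

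In case (b), suppose that the error stays below a small $\delta$ throughout a stretch after $k_0$. By (3.3), and because steps have size $O(\alpha)$, the iterates stay in a small ball around one point of $\Theta^*$. The proof of Theorem 1(b) limits such a stretch to $O(\alpha^{-2})$ iterations. ∎

### Discussion of Theorem 2

The corpus is fixed before $\alpha$ tends to zero. For that corpus, $\mathcal E$ has dimension $r(r-1)$. It includes $A=I+\frac12\eta_b(e_b-e_a)e_a^T$, so the loss leaves an ambiguity in $A$ of order $n^{-1/\max\beta}$, which shrinks slowly when documents are well mixed. If $\hat v$ is replaced by $v_j$, every point of $\mathcal E$ is a fixed point of the algorithm. The word-sampling noise is what removes the ambiguity, and one word per document is enough.

Every symmetric prior lies on the recovery side of the threshold. So does every prior with all $\beta_a\le1$, which includes the three used in [1].

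## 4.5 Orthant Projection

**Theorem 3.** *Suppose that $H^*>0$ and that two columns of $W^*$ have disjoint supports. There are $\delta,T$ such that Algorithm O, started at $\theta^*$, with high probability has $\operatorname{err}(W_k)\ge\delta$ for some $k\le T\alpha^{-2}$.*

*Proof.* Label the two topics 1 and 2. Let $\mathcal O$ be the set of rescalings $(W^*\operatorname{diag}(s),\operatorname{diag}(s)^{-1}H^*)$ with $s>0$. Its points are regular, since $X=\mathbf 1\mathbf 1^T$ is inward. Consider a slow trajectory that starts at $\theta^*$ and stays in $\mathcal O$.

For symmetric $X$, the function $\psi_X(\theta)=\frac12\langle\tau_X\theta,\theta\rangle$ has gradient $\tau_X\theta$. Both signs of $X=e_ae_a^T$ are feasible, so (4.8) and Lemma 1(a) give
$$\frac d{dt}\Big(s_a^2\|w_a^*\|^2-s_a^{-2}\|e_a^TH^*\|^2\Big)=C_as_a^{-2}-C_a's_a^2$$
with constants $C_a,C_a'\ge0$. The expression being differentiated is an increasing bijection from $s_a\in(0,\infty)$ to $\mathbb R$. Its time derivative is at most $C_a$ when $s_a\ge1$, and at least $-C_a'$ when $s_a\le1$. So on any bounded time interval, all such trajectories lie in one compact subset of $\mathcal O$.

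Next take the feasible matrix $X=e_1e_2^T+e_2e_1^T$. Disjointness of the supports gives
$$\psi_X=-(HH^T)_{12}<0,\qquad w_1^T\Sigma_jw_2=-(w_1^Tv_j)(w_2^Tv_j)/N<0.$$
By (4.8) and Lemma 1(a), there are $c_1,c_2>0$ with
$$\dot\psi_X\ge\frac{c_1}{s_1s_2}+c_2s_1s_2\ge2\sqrt{c_1c_2}.$$
A negative quantity cannot increase at this rate indefinitely. Hence there is $T_0$ such that no slow trajectory from $\theta^*$ stays in $\mathcal O$ throughout $[0,T_0]$.

Let $\mathcal R$ be the compact subset of $\mathcal O$ found above for this interval, and let $T=T_0+1$. If the theorem failed, there would be good runs with $\alpha\to0$ whose largest error up to $T\alpha^{-2}$ tends to zero. Their limit in Lemma 4 starts at $\theta^*$ and has zero error, so by continuity it lies in $\mathcal O$. It then stays in $\mathcal R$ and never meets the boundary of $U$. It is therefore a slow trajectory in $\mathcal O$ on all of $[0,T_0]$, a contradiction. ∎

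### Discussion of Theorem 3

This result needs no bound on word probabilities and no assumption on the prior beyond $H^*>0$. Its hypotheses can hold together with those of Theorem 2(a), for example when the topics are uniform on large disjoint vocabularies and the prior is symmetric. On such an instance, Algorithm S finds the true topics from every exact factorization, while Algorithm O leaves them even when it starts there.

# Chapter 5. Conclusion

For large LDA corpora with anchor words and small word probabilities, sampling noise leads simplex-projected SGD from every exact factorization to the true topics when $\max\beta-\min\beta<1$. It fails to keep them when $\max\beta-\min\beta>1$. In the recovery case, the error has exact order $\sqrt{\alpha\log(1/\alpha)}$.

All of these results start near the set of exact factorizations and take $\alpha$ small for a fixed instance. We have not shown that a random initialization reaches that set. The borderline case $\max\beta-\min\beta=1$ is also open, as is the question of where Algorithm O goes after leaving the true topics.
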